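\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\er}{\mathbf{r}}
\newcommand{\Ga}{\mathsf{G}}
\newcommand{\cG}{\mathcal{G}}

\title{Sharp Dimension-free Bounds for Sums of Strongly Mixing Matrices and Operators with Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case deviation, in operator norm, of an average of $n$ dependent heavy-tailed random matrices. We assume only that their bilinear forms have $q>2$ moments and that the sequence is strongly mixing at a rate $k^{-a}$ with $a>q/(q-2)$. This is Ibragimov's condition for the scalar central limit theorem. If $r$ is the effective rank and $s=q(a+1)/(q+a)$, the deviation is of order $\sqrt{r/n}+r\,n^{1/s-1}$ for all $n$ and $r$. There is no logarithmic factor, and both terms are attained. The upper bound follows from a coupling with the norm of a Gaussian matrix that has the same covariance. We then show that trimming at several time scales removes the second term and attains the minimax rate $\sqrt{r/n}$ for $r\le n^{1-\varepsilon}$. No estimator can do so when $a<q/(q-2)$. Applications include lagged covariance operators and overparameterized linear regression.
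\end{abstract}

\section{Introduction}

Let $M_1,\ldots,M_n$ be symmetric random matrices, or operators, with a common mean, and let $\widehat M=n^{-1}\sum_{t=1}^nM_t$. We ask how large
\[
\|\widehat M-\E\widehat M\|
\]
can be when the summands are at once high-dimensional, serially dependent and heavy-tailed. The leading case is $M_t=Y_tY_t^\top$ for a centered time series with covariance $\Sigma$. A bound is called \emph{dimension-free} if it involves $\Sigma$ only through $\|\Sigma\|$ and the effective rank $\er(\Sigma)=\Tr(\Sigma)/\|\Sigma\|$.

For independent observations the answer is well understood. In the Gaussian case, \citet{KL} showed that the error is of order $\|\Sigma\|\sqrt{\er(\Sigma)/n}$ when $\er(\Sigma)\le n$, and \citet{Zh} gave a variational proof of the upper bound. For heavy-tailed vectors one must add the contribution of the largest observation \citep{Ti,AZ,JMSW}. Robust estimators avoid this extra term \citep{OR,AZ}.

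Less is known under dependence. Matrix Bernstein inequalities hold for geometrically $\beta$-mixing sequences \citep{BMY} and for Markov chains \citep{NSW,PXZ}; see also \citet{KZ}. They lose a logarithm in the leading term. So does the bound of \citet{HL} for sub-Gaussian series with geometrically decaying dependence. Han and Li removed the logarithm for Gaussian processes, and conjectured that it can also be removed under a condition such as geometric $\phi$-mixing. The universality principle of \citet{BvH} does give sharp leading terms. \citet{VS} extended it to bounded summands driven by a $\psi$-mixing Markov chain, and asked about weaker notions of dependence.

\citet{NAI} posed the problem of treating dependence and heavy tails together in a dimension-free way, and also asked for lower bounds. The proof of their main theorem contained an error. Their corrigendum obtains the Gaussian rate, with exponential tails, when the whole whitened sample satisfies a log-Sobolev inequality. That hypothesis forces the observations to be sub-Gaussian, so it leaves the heavy-tailed problem open.

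\subsection{Focus and Result}

We solve the problem under strong mixing, the weakest of the classical mixing conditions. Suppose that the bilinear forms of $M_t$ have $q$ moments, measured relative to $\Sigma$, and that the mixing coefficients decay like $k^{-a}$. Put
\begin{equation}\label{eq:s}
s=\frac{q(a+1)}{q+a},\qquad\text{so that}\qquad s>2\iff a>\frac{q}{q-2}.
\end{equation}
For polynomial rates, $s>2$ is the condition in the scalar central limit theorem of \citet{Ib}. We show that nothing more is needed in high or infinite dimension. With $r=\er(\Sigma)$, the results are as follows.
\begin{enumerate}
\item[(i)] For all $n$ and $r$,
\[
\E\|\widehat M-\E\widehat M\|\le C\|\Sigma\|\left(\sqrt{\frac rn}+\frac{r}{n^{1-1/s}}\right).
\]
Up to the second term and a term of lower order than the first, the norm behaves like that of a Gaussian matrix with the same covariance.
\item[(ii)] A trimmed average has expected error at most $C\|\Sigma\|\sqrt{r/n}$ when $r\le n^{1-\varepsilon}$, for any fixed $\varepsilon>0$.
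\item[(iii)] Both bounds are optimal up to constants. If $s<2$, no estimator attains the rate in (ii).
\end{enumerate}
We assume no stationarity, Markov property or functional inequality. As far as we know, no bound of order $\sqrt{r/n}$ was available under strong mixing, even for geometric rates and sub-Gaussian observations. In that case $s$ may be taken as large as we like, so (i) proves the conjecture of Han and Li in the range $r\le n^{1-\varepsilon}$.

The difficulty is that strong mixing gives no dimension-free coupling with independent blocks. At polynomial rates it gives no exponential inequalities either, whereas nets, chaining and the variational method rely on probabilities of order $e^{-r}$. What it does give is a covariance inequality in Hilbert space. We therefore build the proof around quantities that can be measured in Hilbert--Schmidt norm: the conditional mean and the conditional covariance of a block. Two tools turn this information into operator norm bounds. One is a Fuk--Nagaev inequality in Schatten norms, which isolates rare bursts. The other is a Gaussian comparison for matrix martingales whose conditional covariances are only approximately deterministic.

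\subsection{Organization}

The assumptions and examples are in Section~\ref{sec:setting}, the theorems in Section~\ref{sec:main}, and two applications in Section~\ref{sec:app}. The theorems are proved in Section~\ref{sec:proof}. Section~\ref{sec:concl} lists what remains open, and the appendix verifies the applications.

\subsection{Notation}

For a matrix $A$, we write $\|A\|$ for the operator norm and $\|A\|_p$ for the Schatten $p$-norm. Thus $\|A\|_2$ is the Hilbert--Schmidt norm, and we use the same symbol for the Euclidean norm of a tensor. Norms of random variables are written $\|\cdot\|_{L^p}$. For $\sigma$-algebras $\mathcal A$ and $\mathcal B$,
\[
\alpha(\mathcal A,\mathcal B)=\sup\{|\Pr(E\cap E')-\Pr(E)\Pr(E')|:E\in\mathcal A,\ E'\in\mathcal B\}.
\]
Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the parameters $a,\Gamma,q,\kappa$ introduced below. The same applies to the threshold implicit in ``$n$ is large''.

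\section{Strongly Mixing Matrices with Heavy Tails}\label{sec:setting}

\subsection{Setup}

Let $M_1,\ldots,M_n$ be real symmetric $d\times d$ random matrices with common mean $\Theta$.

\begin{assumption}[Dependence]\label{asm:mix}
There are $a,\Gamma>0$ such that, for all $t,k\ge1$,
\[
\alpha\big(\sigma(M_i:i\le t),\,\sigma(M_i:i\ge t+k)\big)\le\Gamma k^{-a}.
\]
\end{assumption}

Fix a nonzero positive semi-definite matrix $\Sigma$, and write $|v|_\Sigma=\langle v,\Sigma v\rangle^{1/2}$.

\begin{definition}[Weak moments]
For a symmetric random matrix $U$, let $[U]_p$ be the least $L$ such that $\|\langle u,Uv\rangle\|_{L^p}\le L|u|_\Sigma|v|_\Sigma$ for all $u,v$.
\end{definition}

\begin{assumption}[Tails]\label{asm:mom}
There are $q\in(2,\infty)$ and $\kappa>0$ such that $[M_t]_q\le\kappa$ for all $t$.
\end{assumption}

In the main case, $M_t$ is positive semi-definite and $\Sigma=\Theta$. By the Cauchy--Schwarz inequality, it then suffices to check Assumption~\ref{asm:mom} for $u=v$. For $M_t=Y_tY_t^\top$ it becomes the usual moment equivalence
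\begin{equation}\label{eq:equiv}
\|\langle v,Y_t\rangle\|_{L^{2q}}^2\le\kappa\,\|\langle v,Y_t\rangle\|_{L^2}^2\qquad\text{for all }v.
\end{equation}
Allowing $\Sigma\ne\Theta$ will be useful for lagged covariances.

\subsection{Examples}

\begin{example}[Markov chains with a spectral gap]
Let $(Z_t)$ be a stationary Markov chain whose transition operator has norm $\theta<1$ on centered $L^2$ functions. Its strong mixing coefficients are at most $\theta^k$. Hence any sequence $M_t=f_t(Z_t)$ satisfies Assumption~\ref{asm:mix} for every $a$, with no regularity required of $f_t$. The Gaussian autoregression $Z_t=\theta Z_{t-1}+\sqrt{1-\theta^2}\,g_t$ has this property in every dimension. Its $\beta$-mixing coefficient at any fixed lag $k$, in contrast, tends to $1$ as $d\to\infty$, because $\langle Z_0,Z_k\rangle/d\to\theta^k$. This is why strong mixing suits dimension-free statements.
\end{example}

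\begin{example}[Persistent volatility and heavy-tailed noise]
Let $Y_t=\varrho_tX_t+\xi_t$, where the three sequences are stationary and mutually independent. Suppose that $X_t$ and $\xi_t$ are centered vectors satisfying \eqref{eq:equiv}, and that $\varrho_t$ is a scalar with $2q$ moments. Then $Y_t$ satisfies \eqref{eq:equiv} with another constant, by Minkowski's inequality. Its mixing coefficients are at most the sum of those of the three sequences \citep[Section~5]{Br}. The volatility and the noise may both have polynomial tails and mix at a polynomial rate.
\end{example}

Assumption~\ref{asm:mix} is not comparable with the dependence conditions of \citet{NAI}, which include some non-mixing Bernoulli shifts.

\section{Main Results}\label{sec:main}

We treat the empirical mean first, then the trimmed mean, and then the lower bounds. The exponent $s$ is always given by \eqref{eq:s}.

\subsection{Result on the Empirical Mean}

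\begin{theorem}[Gaussian approximation]\label{thm:gauss}
Suppose that Assumptions~\ref{asm:mix} and~\ref{asm:mom} hold with $s>2$, and let $r=\er(\Sigma)$. Let $G$ be a centered Gaussian symmetric matrix whose entries have the same covariances as those of $\widehat M$. There is a coupling of $\|\widehat M-\Theta\|$ and $\|G\|$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Big|\,\|\widehat M-\Theta\|-\|G\|\,\Big|\le\frac{C\|\Sigma\|}{\delta^{1/s}}\left(n^{-c}\sqrt{\frac rn}+\frac r{n^{1-1/s}}\right).
\]
\end{theorem}

\begin{corollary}\label{cor:mean}
Under the same assumptions, with probability at least $1-\delta$,
\[
\|\widehat M-\Theta\|\le C\|\Sigma\|\left\{\sqrt{\frac{r+\log(1/\delta)}n}+\frac1{\delta^{1/s}}\left(n^{-c}\sqrt{\frac rn}+\frac r{n^{1-1/s}}\right)\right\}.
\]
In particular, $\E\|\widehat M-\Theta\|\le C\|\Sigma\|(\sqrt{r/n}+r\,n^{1/s-1})$.
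\end{corollary}

If $r=o(n^{1-2/s})$, the theorem identifies the leading constant as well:
\[
\E\|\widehat M-\Theta\|=\E\|G\|+o\big(\|\Sigma\|\sqrt{r/n}\big).
\]
Theorem~\ref{thm:lower} shows that this can fail as soon as $r/n^{1-2/s}\to\infty$. The exponent $s$ is the one in the scalar Fuk--Nagaev inequality of \citet[Chapter~6]{Rio}. As $a\to\infty$ it tends to $q$, and the second term becomes the size of the largest of $n$ independent summands.

\subsection{Result on the Trimmed Mean}

The second term comes from bursts, in which many consecutive observations point in the same direction. Each of them may be of moderate size, so we test sums over intervals as well as single observations.

\begin{definition}[Multiscale trimming]\label{def:trim}
The inputs are $\varsigma>0$, $r\ge1$ and two exponents $\mu,\eta>0$. Put $m=\lceil n^\mu\rceil$ and $\omega=n^\eta$, and let $N$ be the largest integer with $m^{N+1}\le\sqrt{nr}$. For $0\le i\le N$, set
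\[
k_i=m^i,\qquad R_i=\varsigma\sqrt{nr}\,\omega^{i-N-1}.
\]
Keep the first $k_N\lfloor n/k_N\rfloor$ indices. The \emph{blocks of level $i$} are the consecutive intervals of length $k_i$ that partition them. For $i=0,\ldots,N$ in turn, and for each block of level $i$, add up the matrices $M_t$ in the block that have not yet been discarded. If this sum has operator norm greater than $R_i$, discard the whole block.

Let $\mathcal K$ be the set of indices left at the end. Define $\widetilde M=|\mathcal K|^{-1}\sum_{t\in\mathcal K}M_t$ if $|\mathcal K|\ge n/2$, and $\widetilde M=0$ otherwise.
\end{definition}

Computing $\widetilde M$ takes at most $2n$ evaluations of an operator norm.

\begin{theorem}\label{thm:trim}
Suppose that Assumptions~\ref{asm:mix} and~\ref{asm:mom} hold with $s>2$, and let $\varepsilon\in(0,1)$. There are $\mu,\eta>0$, depending only on $a,q,\varepsilon$, with the following property. If $\|\Sigma\|\le\varsigma$, $\Tr(\Sigma)\le\varsigma r$ and $1\le r\le n^{1-\varepsilon}$, then for $n\ge n_0$,
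\[
\E\|\widetilde M-\Theta\|\le C\varsigma\sqrt{\frac rn}.
\]
Here $C$ and $n_0$ depend only on $a,\Gamma,q,\kappa,\varepsilon$.
\end{theorem}

Taking $\varsigma=\|\Sigma\|$ and $r=\er(\Sigma)$ gives the rate for independent Gaussian vectors.

\subsection{Lower Bounds}

Fix $a>0$ and $q>2$. Let $\mathcal P_d$ be the class of centered stationary sequences $(Y_t)$ in $\R^d$, with covariance $I\preceq\Sigma\preceq2I$, for which $M_t=Y_tY_t^\top$ satisfies both assumptions with $\Gamma=1$ and $\kappa=4q$. On this class, $d/2\le\er(\Sigma)\le d$.

\begin{theorem}\label{thm:lower}
For all $n$ and $d$,
\[
\sup_{\mathcal P_d}\E\|\widehat M-\Sigma\|\ge c\left(\sqrt{\frac dn}+\frac d{n^{1-1/s}}\right).
\]
If $d\le n$, every estimator $\check\Sigma$ based on $Y_1,\ldots,Y_n$ satisfies
\[
\sup_{\mathcal P_d}\E\|\check\Sigma-\Sigma\|\ge c\left(\sqrt{\frac dn}+\frac1{n^{1-1/s}}\right).
\]
\end{theorem}

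Thus the expectation bounds of Corollary~\ref{cor:mean} and Theorem~\ref{thm:trim} cannot be improved. When $s<2$, the rate $\sqrt{r/n}$ is unattainable even for $d=1$.

\subsection{Result on Infinite-Dimensional Operators}

\begin{theorem}\label{thm:op}
Theorem~\ref{thm:gauss}, Corollary~\ref{cor:mean} and Theorem~\ref{thm:trim} remain true when the $M_t$ are symmetric Hilbert--Schmidt operators on a separable real Hilbert space and $\Sigma$ is of trace class.
\end{theorem}

\section{Applications}\label{sec:app}

We return to two problems considered by \citet{NAI}. In this section $(Y_t)$ is a centered stationary sequence in a separable Hilbert space, with covariance $\Sigma$ and $r=\er(\Sigma)$. We assume that it satisfies \eqref{eq:equiv} and the mixing bound of Assumption~\ref{asm:mix}, with $s>2$.

\subsection{Lagged Covariance Operator Estimation}

Fix a lag $j\ge0$ and suppose that $Y_1,\ldots,Y_{n+j}$ are observed. Let $\Sigma_j=\E[Y_tY_{t+j}^\top]$ and $\widehat\Sigma_j=n^{-1}\sum_{t\le n}Y_tY_{t+j}^\top$. Let $\widetilde\Sigma_j$ be obtained by applying Definition~\ref{def:trim} to the operators $Y_tY_{t+j}^\top$, with $\varsigma=2\|\Sigma\|$.

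\begin{proposition}\label{prop:lag}
We have $\E\|\widehat\Sigma_j-\Sigma_j\|\le C\|\Sigma\|(\sqrt{r/n}+r\,n^{1/s-1})$. If $r\le n^{1-\varepsilon}$ and $n\ge n_0$, then $\E\|\widetilde\Sigma_j-\Sigma_j\|\le C\|\Sigma\|\sqrt{r/n}$. The constants may also depend on $j$ and $\varepsilon$.
\end{proposition}

No non-degeneracy of the joint covariance of $(Y_t,Y_{t+j})$ is needed.

\subsection{Overparameterized Linear Regression}

Consider a linear model with covariates $Y_t$ and parameter $\theta^*$. Let $\Pi$ be the orthogonal projection onto the span of $Y_1,\ldots,Y_n$. In the risk decomposition of \citet{BLLT}, the bias of the minimum norm interpolator is $|(I-\Pi)\theta^*|_\Sigma^2$.

\begin{proposition}\label{prop:reg}
If $r\le n^{1-\varepsilon}$ and $n\ge n_0$, then $\E|(I-\Pi)\theta^*|_\Sigma^2\le C\|\theta^*\|^2\|\Sigma\|\sqrt{r/n}$, with $C$ and $n_0$ as in Theorem~\ref{thm:trim}.
\end{proposition}

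The interpolator itself involves no trimming. Its bias obeys the Gaussian bound even in the range where the sample covariance is inconsistent.

\section{Proofs for Main Results in Section~\ref{sec:main}}\label{sec:proof}

\subsection{Outline}

After some preliminary lemmas, we prove the Fuk--Nagaev inequality in Section~\ref{sec:fn} and the Gaussian comparison in Section~\ref{sec:comp}. For Theorem~\ref{thm:gauss}, we cut the sample into a small number of long blocks. Blocks of large norm are handled in a fixed Schatten norm, and the others by the Gaussian comparison. For Theorem~\ref{thm:trim}, an induction over the levels shows that trimming bounds the blocks at little cost in bias and variance. The Gaussian comparison is then applied at the top level.

Except in Section~\ref{sec:lowerproof}, we assume $s>2$ and scale so that $\|\Sigma\|\le1$ and $\Tr(\Sigma)\le r$, with $r\ge1$. We write
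\[
\lambda=\sqrt{nr},\qquad S_I=\sum_{t\in I}(M_t-\Theta).
\]
Note that $s<\min\{q,a+1\}$ and $s(1+a/q)=1+a$; in particular, $a>1$. Since $a(1/2-1/q)>1/2$, we can fix $\nu\in(2,\min\{3,q\})$ such that $\gamma:=a(1/\nu-1/q)>1/2$.

\subsection{Preliminary Results}

Expanding in an orthonormal basis and using Minkowski's inequality gives
\begin{equation}\label{eq:weak}
\big\|\|U\|_2\big\|_{L^p}\le r[U]_p\quad(p\ge2),\qquad \E U^2\preceq r[U]_2^2\,\Sigma,\qquad\|\E U\|\le[U]_1.
\end{equation}
Mixing enters the upper bounds only through the next lemma.

\begin{lemma}[\citealp{DP}]\label{lem:dp}
Let $Z$ be a $\mathcal B$-measurable random vector in a separable Hilbert space, and let $\alpha=\alpha(\mathcal A,\mathcal B)$. For $1\le p<p'\le\infty$,
\[
\|\E[Z\mid\mathcal A]-\E Z\|_{L^p}\le12\,\alpha^{1/p-1/p'}\|Z\|_{L^{p'}}.
\]
\end{lemma}

\begin{proof}
Lemma~2.2 of \citet{DP} states that
\[
|\E\langle Y,Z\rangle-\langle\E Y,\E Z\rangle|\le10\alpha\|Y\|_{L^\infty}\|Z\|_{L^\infty}
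\]
for $\mathcal A$-measurable $Y$. Take for $Y$ the direction of $\E[Z\mid\mathcal A]-\E Z$. Since this difference has norm at most $2\|Z\|_{L^\infty}$, we obtain the case $p'=\infty$ with constant $10$. For $p'<\infty$, truncate $Z$ at norm $\alpha^{-1/p'}\|Z\|_{L^{p'}}$. The part removed has $L^p$ norm at most $\alpha^{1/p-1/p'}\|Z\|_{L^{p'}}$.
\end{proof}

The next lemma is a mixingale estimate in the manner of \citet{McL}.

\begin{lemma}\label{lem:mom}
Let $I_1<\cdots<I_b$ be sets of indices, each with at least $k$ elements. Let $U_j$ be a centered symmetric random matrix that is a function of $(M_t)_{t\in I_j}$. Then
\[
\Big[\sum_{j\le b}U_j\Big]_\nu\le CL\sqrt b,\qquad\text{where } L=\max_j\big([U_j]_\nu+k^{-1/2}[U_j]_q\big).
\]
In particular, $[S_I]_\nu\le C\sqrt{|I|}$ for every set $I$.
\end{lemma}

\begin{proof}
Let $\cG_j=\sigma(M_t:t\le\max I_j)$, and let $\cG_j$ be trivial for $j\le0$. For $\ell\ge2$, Lemma~\ref{lem:dp} gives $[\E(U_j\mid\cG_{j-\ell})]_\nu\le C((\ell-1)k)^{-\gamma}[U_j]_q$. Hence this quantity is at most $CL(1+\ell)^{-\gamma}$ for every $\ell\ge0$. Write $U_j=\sum_{i\ge0}U_{j,i}$, where
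\[
U_{j,i}=\E(U_j\mid\cG_{j-\lfloor2^{i-1}\rfloor})-\E(U_j\mid\cG_{j-2^i}).
\]
Then $[U_{j,i}]_\nu\le CL2^{-i\gamma}$, and $U_{j,i}=0$ if $2^i\ge2b$. As $j$ runs through one residue class modulo $2^i$, the $U_{j,i}$ are martingale differences. Apply the scalar Burkholder inequality to each bilinear form in each class. This gives $[\sum_jU_{j,i}]_\nu\le C\,2^i\sqrt{b2^{-i}}\,L2^{-i\gamma}$, which is summable in $i$ because $\gamma>1/2$.
\end{proof}

Fix an isonormal Gaussian process indexed by the square integrable functions of the sample. For a centered random matrix $U$, let $\Ga(U)$ be obtained by applying this process to each entry. Then $\Ga(U)$ is Gaussian, has the covariance of $U$, and is linear in $U$.

\begin{lemma}\label{lem:gauss}
We have $\E\|\Ga(U)\|\le4\sqrt r\,[U]_2$. For $z>0$, with probability at least $1-e^{-z}$, we have $\|\Ga(U)\|\le(4\sqrt r+\sqrt{2z})[U]_2$.
\end{lemma}

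\begin{proof}
For $u,v$ in the unit ball, $\langle u,Uu\rangle-\langle v,Uv\rangle=\langle u-v,U(u+v)\rangle$ has $L^2$ norm at most $2[U]_2|u-v|_\Sigma$. With $g$ standard Gaussian, the Sudakov--Fernique inequality gives
\[
\E\sup_{\|u\|\le1}\langle u,\pm\Ga(U)u\rangle\le2[U]_2\,\E\|\Sigma^{1/2}g\|\le2\sqrt r\,[U]_2.
\]
Add the bounds for the two signs. The tail bound is Gaussian concentration.
\end{proof}

Call symmetric random matrices $U_1,\ldots,U_m$ an \emph{$(\alpha,H)$-sequence} if they are adapted to a filtration $(\cG_j)$ and satisfy $\alpha(\cG_{j-1},\sigma(U_j))\le\alpha$ and $\|U_j\|_2\le H$. We write $\E_j=\E[\,\cdot\mid\cG_j]$.

\begin{lemma}\label{lem:ros}
For a centered $(\alpha,H)$-sequence, $p\ge4$ and $y>0$,
\[
\Pr\Big(\Big\|\sum_jU_j\Big\|_p>y\Big)\le C_p\left\{m\alpha\Big(\frac Hy+\frac{H^2}{y^2}\Big)+r\Big(\frac{r\sum_j[U_j]_2^2}{y^2}\Big)^{p/2}+\frac{\sum_j\E\|U_j\|_p^p}{y^p}\right\},
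\]
where $C_p$ depends only on $p$.
\end{lemma}

\begin{proof}
We use the noncommutative Burkholder inequality of \citet{JX}: symmetric martingale differences $Z_j$ satisfy
\[
\E\Big\|\sum_jZ_j\Big\|_p^p\le C_p\Big(\E\Big\|\sum_j\E_{j-1}Z_j^2\Big\|_{p/2}^{p/2}+\sum_j\E\|Z_j\|_p^p\Big).
\]
Let $\Delta_j=\|\E_{j-1}U_j^2-\E U_j^2\|_2$. Lemma~\ref{lem:dp} gives $\E\Delta_j\le12\alpha H^2$ and $\E\|\E_{j-1}U_j\|_2\le12\alpha H$. The indicators $\chi_j=\one\{\Delta_1+\cdots+\Delta_j\le y^2\}$ are predictable, so $Z_j=\chi_j(U_j-\E_{j-1}U_j)$ are martingale differences. By Markov's inequality, $\|\sum U_j-\sum Z_j\|_p\le y/2$ outside an event of probability $24m\alpha(H/y+H^2/y^2)$.

Since $\E_{j-1}Z_j^2\preceq\chi_j\E_{j-1}U_j^2$, \eqref{eq:weak} gives
\[
\Big\|\sum_j\E_{j-1}Z_j^2\Big\|_{p/2}\le r\sum_j[U_j]_2^2\,\|\Sigma\|_{p/2}+\sum_j\chi_j\Delta_j.
\]
Here $\|\Sigma\|_{p/2}^{p/2}\le r$. The last sum is at most $y^2$, so its moment of order $p/2$ is at most $12y^{p-2}m\alpha H^2$. Finally, $\E\|Z_j\|_p^p\le2^p\E\|U_j\|_p^p$. Markov's inequality for $\|\sum Z_j\|_p^p$ completes the proof.
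\end{proof}

\subsection{A Fuk--Nagaev Inequality in Schatten Norms}\label{sec:fn}

The block length and the truncation level below are chosen as in the scalar inequality of \citet{Rio}. The moments of a block are bounded by the inequality that is being proved.

\begin{proposition}\label{prop:fn}
Let $p\ge2a+2$. For every set $I$ of $b$ indices and every $y>0$,
\[
\Pr(\|S_I\|_p>y)\le C\,\Phi(b,y),\qquad\text{where }\Phi(b,y)=b\Big(\frac ry\Big)^s+r\Big(\frac{br}{y^2}\Big)^{p/2}.
\]
The constant may also depend on $p$.
\end{proposition}

\begin{proof}
For $T\in(0,\infty]$, let $S_I^T$ be the sum over $t\in I$ of the centered versions of $M_t\one\{\|M_t\|_2\le T\}$. Let $K_*\ge1$ be the least constant such that $\Pr(\|S_I^T\|_p>y)\le K_*\Phi(|I|,y)$ for all $I,T,y$. It is finite, because this probability is at most $(2\kappa|I|r/y)^s$ by \eqref{eq:weak}, and $|I|\le n$. We show that $K_*\le C+K_*/2$.

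(Step 1: scales) Let $K\ge3$ be a constant to be chosen. If $y<2Kr$, the probability is trivially at most $(2K)^s\Phi(b,y)$. Otherwise let $k$ be the largest integer with $H:=2rk^{1+a/q}\le y/K$. By maximality,
\begin{equation}\label{eq:kchoice}
k^{-1-a}\le CK^s(r/y)^s.
\end{equation}
Put $T'=\min\{T,rk^{a/q}\}$. The bound $\E\|M_t\|_2^q\le(\kappa r)^q$ gives $\E\|S_I^T-S_I^{T'}\|_2\le Cbrk^{-a+a/q}$, and hence
\begin{equation}\label{eq:trunc}
\Pr(\|S_I^T-S_I^{T'}\|_p>y/3)\le Cbk^{-1-a}.
\end{equation}
If $b\le k$, then $\|S_I^{T'}\|_p\le H\le y/3$, and \eqref{eq:trunc} is all we need.

(Step 2: blocks) If $b>k$, split $I$ into at most $2b/k$ successive blocks $J$ of $k$ elements, the last possibly shorter. Each $U_J=S_J^{T'}$ satisfies $\|U_J\|_2\le H$, and $[U_J]_2\le C\sqrt k$ by Lemma~\ref{lem:mom}. Since probabilities are at most $1$, the definition of $K_*$ implies
\[
\Pr(\|U_J\|_p>z)\le K_*\big\{k(r/z)^s+(r\sqrt k/z)^{p-1}\big\}.
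\]
Integrating over $0<z<H$, we obtain
\[
\E\|U_J\|_p^p\le pK_*H^p\big\{k(r/H)^s+(r\sqrt k/H)^{p-1}\big\}\le2pK_*H^pk^{-a}.
\]
The odd blocks form a $(\Gamma k^{-a},H)$-sequence, and so do the even ones. Apply Lemma~\ref{lem:ros} to each at level $y/3$. Together with \eqref{eq:trunc} and \eqref{eq:kchoice}, this yields
\[
\Pr(\|S_I^T\|_p>y)\le C(1+K_*K^{-p})\,bk^{-1-a}+Cr\Big(\frac{br}{y^2}\Big)^{p/2}\le C(K^s+K_*K^{s-p})\,\Phi(b,y).
\]
The constant $C$ does not depend on $K$, and $p>s$. Choose $K$ so that $CK^{s-p}\le1/2$.
\end{proof}

\subsection{Gaussian Comparison}\label{sec:comp}

For an even integer $P\ge4$ and $h>0$, we smooth the operator norm by
\[
F(A)=(h^P+\Tr A^P)^{1/P}.
\]
From $\|A\|_P\le\|A\|^{1-2/P}\|A\|_2^{2/P}$ we get
\begin{equation}\label{eq:smooth}
\|A\|\le\|A\|_P\le F(A)\le h+\|A\|_P,\qquad\|A\|_P\le n^{2/P}\big(\|A\|+\|A\|_2/n\big).
\end{equation}

\begin{proposition}\label{prop:comp}
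There are absolute constants $c_0,C$ for which the following holds. Let $U_1,\ldots,U_m$ be an $(\alpha,H)$-sequence with $\|U_j\|\le R$ and $\|\E U_j^2\|\le\sigma^2$, and put $D=\sum_j(U_j-\E_{j-1}U_j)$. Suppose that $H^2\le2^P\min\{R^2,\sigma^2\}$ and $PR\le c_0h$. Let $f=\varphi\circ F$, where $\varphi\in C^3(\R)$ and $|\varphi^{(i)}|\le2h^{1-i}$ for $i=1,2,3$. Then, for every $L>1$,
\[
|\E f(D)-\E f(\Ga(D))|\le\frac{Cm}h\left(\frac{P^3R\sigma^2}h+P^2\alpha H^2+\min\{\mathcal E_1,\mathcal E_2\}\right),
\]
where
\[
\mathcal E_1=\frac{Pm^2\alpha H^4}{h^2},\qquad\mathcal E_2=\Big(1+\frac P{\log L}\Big)(\sigma^2+L\alpha H^2).
\]
\end{proposition}

The term $\mathcal E_1$ vanishes with $\alpha$ and gives Theorem~\ref{thm:gauss}. The term $\mathcal E_2$ costs a constant factor in the final bound, but tolerates much larger $\alpha$. It is what allows Theorem~\ref{thm:trim} to cover all $s>2$.

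The proof is a Lindeberg replacement. The interpolation argument for \eqref{eq:word} is of the kind used by \citet{Tr} and \citet{BvH}.

\begin{proof}
(Step 1: a trace inequality) Let $B,Z$ be symmetric, let $k\ge2$, and let $a_1,\ldots,a_k$ be non-negative integers with sum $\ell$. We claim that
\begin{equation}\label{eq:word}
|\Tr(B^{a_1}Z\cdots B^{a_k}Z)|\le\|Z\|^{k-2}\Tr(|B|^\ell Z^2).
\end{equation}
By continuity we may assume that $B$ is invertible. Consider the entire function $z\mapsto\Tr\prod_i(\operatorname{sgn}(B)^{a_i}|B|^{z_i}Z)$ on $\mathbb C^k$. By the three lines theorem, the supremum of its modulus over $\{\operatorname{Re}z=x\}$ is log-convex in $x$. On the simplex $\{x\ge0:\sum x_i=\ell\}$ it is therefore largest at a vertex. There the function has the form $\Tr(|B|^\ell O_1ZO_2\cdots O_kZ)$, with unitaries $O_i$ that commute with $B$. By the Cauchy--Schwarz inequality, its modulus is at most $\|Z\|^{k-2}\||B|^{\ell/2}Z\|_2^2$.

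(Step 2: Taylor expansion) Fix a symmetric $A$, and write $F=F(A)\ge h$ and $B=A/F$, so that $\Tr B^P\le1$. Let $R'\le R$, and let $Z$ be symmetric with $\|Z\|\le3R'$ and $\|Z\|_2\le3\cdot2^{P/2}R'$. Put
\[
Q=Q(Z)=\Tr(B^PZ^2)+2^{-P}\|Z\|_2^2\le18R'^2.
\]
We claim that
\begin{align}
f(A+Z)={}&f(A)+\varphi'(F)\Tr(B^{P-1}Z)+g\,\big(\Tr(B^{P-1}Z)\big)^2\notag\\
&+\frac{\varphi'(F)}{2F}\sum_{\ell=0}^{P-2}\Tr(B^\ell ZB^{P-2-\ell}Z)+O\Big(\frac{P^3R'Q}{h^2}\Big),\label{eq:taylor}
\end{align}
where $g$ does not depend on $Z$ and $|g|\le CP^2/h$.

Write $\Tr(B+Z/F)^P-\Tr B^P=\tau=\sum_{k=1}^P\tau_k$, where $\tau_k$ collects the $\binom Pk$ words with $k$ factors $Z$. Thus
\[
\tau_1=\frac PF\Tr(B^{P-1}Z),\qquad\tau_2=\frac P{2F^2}\sum_{\ell=0}^{P-2}\Tr(B^\ell ZB^{P-2-\ell}Z).
\]
Since $x^{P-k}\le2^k(x^P+2^{-P})$ for $x\ge0$, we have $\Tr(|B|^{P-k}Z^2)\le2^kQ$. The Cauchy--Schwarz inequality gives $|\Tr(B^{P-1}Z)|\le(\Tr B^{P-2}Z^2)^{1/2}\le2\sqrt Q$. For $k\ge2$, \eqref{eq:word} gives $|\tau_k|\le(2P/F)^k(3R')^{k-2}Q/k!$. As $PR'\le c_0F$, it follows that
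\[
|\tau|+|\tau_1|\le\frac{CP\sqrt Q}F,\qquad|\tau-\tau_1|\le\frac{CP^2Q}{F^2},\qquad|\tau-\tau_1-\tau_2|\le\frac{CP^3R'Q}{F^3}.
\]
In particular, $|\tau|\le1/2$ if $c_0$ is small. Now $f(A+Z)=\Psi(\tau)$ with $\Psi(x)=\varphi(F(1+x)^{1/P})$, and $|\Psi^{(i)}|\le CF^ih^{1-i}$ on $[-1/2,1/2]$ for $i=1,2,3$. Hence
\[
\Psi(\tau)=\Psi(0)+\Psi'(0)(\tau_1+\tau_2)+\tfrac12\Psi''(0)\tau_1^2+O(P^3R'Q/h^2).
\]
Since $\Psi'(0)=\varphi'(F)F/P$, this is \eqref{eq:taylor}.

(Step 3: replacement by independent copies) Let $D_j=U_j-\E_{j-1}U_j$, so that $\E D_j^2\preceq\E U_j^2$. Put
\[
\Delta_j=\|\E_{j-1}D_j\otimes D_j-\E D_j\otimes D_j\|_2+\|\E_{j-1}D_j^2-\E D_j^2\|_2.
\]
With $\bar U=U_j-\E U_j$, we have $\E_{j-1}D_j\otimes D_j=\E_{j-1}(\bar U\otimes\bar U)-(\E_{j-1}\bar U)^{\otimes2}$, and likewise for squares. Lemma~\ref{lem:dp} therefore gives $\E\Delta_j\le C\alpha H^2$.

Let $D_1^*,\ldots,D_m^*$ be independent of each other and of $\cG_m$, with $D_j^*$ distributed as $D_j$. With $A_j=\sum_{i<j}D_i+\sum_{i>j}D_i^*$,
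\[
f(D)-f\Big(\sum_jD_j^*\Big)=\sum_j\big\{f(A_j+D_j)-f(A_j+D_j^*)\big\}.
\]
In the $j$th term, condition on $\cG_{j-1}$ and $(D_i^*)_{i>j}$. This fixes $A_j$, and we apply \eqref{eq:taylor} with $R'=R$. The linear terms have mean zero. The terms containing $g$ differ in mean by at most $CP^2\Delta_j/h$, because $\|B^{P-1}\|_2\le1$. The conditional means of $Q(D_j)$ and $Q(D_j^*)$ are at most $2\sigma^2+\Delta_j$. Using $PR\le c_0h$, we find that the conditional mean of the $j$th term is at most
\begin{equation}\label{eq:onestep}
\frac Ch\Big(\frac{P^3R\sigma^2}h+P^2\Delta_j+|\Xi|\Big)
\end{equation}
in absolute value. Here, in an eigenbasis of $B$ with eigenvalues $\beta_i$,
\[
\Xi=\sum_{\ell=0}^{P-2}\sum_{i,k}c_{ik}\beta_i^\ell\beta_k^{P-2-\ell},
\]
and $c_{ik}$ is the conditional mean of $(D_j)_{ik}^2-(D_j^*)_{ik}^2$. The numbers $c_{ik}$ are distinct coordinates of the tensor in the definition of $\Delta_j$. They satisfy
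\begin{equation}\label{eq:cik}
\sum_{i,k}c_{ik}^2\le\Delta_j^2,\qquad\max_k\sum_i|c_{ik}|\le2\sigma^2+\Delta_j,\qquad\sum_{i,k}|c_{ik}|\le2H^2.
\end{equation}

(Step 4: two bounds on $\Xi$) The terms $\ell=0$ and $\ell=P-2$ both equal $\Tr(B^{P-2}(\E_{j-1}D_j^2-\E D_j^2))$, which is at most $\Delta_j$ in absolute value. By \eqref{eq:cik}, every other term is at most $\Delta_j\|B\|_2^2$, and $\|B\|_2\le2mH/h$. Thus $\E|\Xi|\le C(\alpha H^2+\mathcal E_1)$.

For the second bound, put $w=2\sigma^2+L\Delta_j$. For $0\le\ell\le P/2-1$, H\"older's inequality, \eqref{eq:cik} and $\sum_i\beta_i^P\le1$ give
\begin{align*}
\sum_{i,k}|c_{ik}||\beta_i|^\ell|\beta_k|^{P-2-\ell}
&\le\Big(\sum_{i,k}|c_{ik}|\beta_k^P\Big)^{1-\frac{2\ell+2}P}\Big(\sum_{i,k}|c_{ik}||\beta_i\beta_k|^{P/2}\Big)^{\frac{2\ell}P}\Big(\sum_{i,k}|c_{ik}|\Big)^{\frac2P}\\
&\le w^{1-\frac{2\ell+2}P}\,(w/L)^{\frac{2\ell}P}\,(2^Pw)^{\frac2P}=4wL^{-2\ell/P}.
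\end{align*}
The remaining values of $\ell$ follow by symmetry. Summing the geometric series gives $|\Xi|\le8w(1+P/\log L)$, so $\E|\Xi|\le C\mathcal E_2$. With \eqref{eq:onestep}, this proves the proposition with $\sum_jD_j^*$ in place of $\Ga(D)$.

(Step 5: passage to the Gaussian) For $i\ge0$, let $T_i$ be a sum of independent matrices consisting of $2^i$ copies of $2^{-i/2}D_j$ for each $j$. We pass from $T_i$ to $T_{i+1}$ by replacing each summand in turn by a sum of two smaller copies. The mean and covariance of the summand do not change. Only the remainder in \eqref{eq:taylor} contributes, with $R'=2^{-i/2}R$ and $\E Q\le2^{1-i}\sigma^2$. Hence
\[
|\E f(T_i)-\E f(T_{i+1})|\le C2^{-i/2}mP^3R\sigma^2/h^2.
\]
The $D_j$ are uncorrelated, so $T_i\to\Ga(D)$ in law by the central limit theorem. Since $f$ is Lipschitz and second moments are bounded, $\E f(T_i)\to\E f(\Ga(D))$. Summing over $i$ completes the proof.
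\end{proof}

\subsection{Empirical Mean (Theorem~\ref{thm:gauss} and Corollary~\ref{cor:mean})}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $S=S_{\{1,\ldots,n\}}$. Let $c>0$ be a small constant, fixed in Step~2, and put
\[
\omega=n^c,\qquad\Lambda=rn^{1/s},\qquad y_0=\Lambda+\lambda/\omega.
\]
Once $c$ is fixed, choose $p\ge2a+2$ with $\omega^{p-2s}\ge n^2$. It suffices to find a coupling such that
\begin{equation}\label{eq:goal}
\Pr\big(\big|\,\|S\|-\|\Ga(S)\|\,\big|>Cy\big)\le C(y_0/y)^s\qquad\text{for all }y\ge y_0.
\end{equation}

(Step 1: large $y$) By Proposition~\ref{prop:fn} and Lemma~\ref{lem:gauss},
\[
\Pr(\|S\|>y)+\Pr(\|\Ga(S)\|>y)\le C(\Lambda/y)^s+Cr(\lambda/y)^p.
\]
Let $y\ge\max\{y_0,\omega\lambda\}$. If $r\le n$, then $r(\lambda/y)^p\le n\omega^{s-p}(\lambda/y)^s\le(y_0/y)^s$. If $r>n$, then $\lambda\le r^{-1/s}\Lambda$, and the same bound holds. So \eqref{eq:goal} holds for these $y$ under any coupling.

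It remains to treat $y_0\le y\le\omega\lambda$. We may therefore assume that $\Lambda\le\omega\lambda$, that is, $r\le\omega^2n^{1-2/s}$. In this range $(y_0/y)^s\ge\omega^{-2s}$, so we may also assume that $n$ is large. Put
\[
\zeta=\omega^{2s+1},\qquad h=\lambda/\zeta.
\]
Both $1/\zeta$ and $h/y$ are at most $\omega^{-2s}$. In proving \eqref{eq:goal}, we can thus ignore events of probability $C/\zeta$ and errors of expectation $Ch$.

(Step 2: blocks) Set
\[
m=\lceil\zeta^{10s+4\nu/(\nu-2)}\rceil,\qquad R=\lambda\zeta^{-9},\qquad H=r\sqrt n,\qquad\alpha=\Gamma\lfloor n/m^2\rfloor^{-a}.
\]
Note that $m\ge\zeta^{20}$ and $H/h=\zeta\sqrt r$. Since $s<a+1$, we have $2-4/s-a<3-4/(a+1)-(a+1)\le-1$. Hence $\alpha r^2\le Cm^{2a}\omega^4/n$. We fix $c$ so small that, for large $n$,
\begin{equation}\label{eq:small}
r\le n,\qquad m^4\le n,\qquad m^4\alpha r^2\le1,\qquad m\alpha^{1/2-1/\nu}\le1.
\end{equation}

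Take $m$ consecutive intervals of length $\lfloor n/m\rfloor$ and remove the last $\lfloor n/m^2\rfloor$ points of each. This leaves intervals $I_1<\cdots<I_m$. The set $J$ of all other indices has at most $2n/m$ elements. Put $W_j=S_{I_j}$ and $\cG_j=\sigma(M_t:t\le\max I_j)$, with $\cG_0$ trivial. For $W\in\{W_1,\ldots,W_m,S_J\}$ and $z\ge R$, Proposition~\ref{prop:fn} gives
\begin{equation}\label{eq:blocktail}
\Pr(\|W\|_p>z)\le\frac Cm\Big(\frac\Lambda z\Big)^s+Cn\zeta^{-p}\Big(\frac Rz\Big)^p\le\frac Cm\Big(\frac{y_0}z\Big)^s.
\end{equation}
Lemma~\ref{lem:mom} and \eqref{eq:weak} give
\begin{equation}\label{eq:hstail}
\Pr(\|W_j\|_2>H)\le Cm^{-\nu/2}\le C/(m\zeta).
\end{equation}

Let $E_j=\{\|W_j\|_p\le R,\ \|W_j\|_2\le H\}$, and define
\[
U_j=W_j\one_{E_j},\qquad V_j=W_j\one_{E_j^c},\qquad D=\sum_j(U_j-\E_{j-1}U_j).
\]
Since $y_0\le2\zeta\lambda$, we have $\Pr(E_j^c)\le C\zeta^{10s}/m$. By H\"older's inequality and the choice of $m$,
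\begin{equation}\label{eq:Vvar}
[V_j]_2\le[W_j]_\nu\,\Pr(E_j^c)^{1/2-1/\nu}\le C\zeta^{-2}\sqrt{n/m}.
\end{equation}

(Step 3: $S$ is close to $D$) We have
\[
S-D=S_J+\sum_j(\E_{j-1}U_j-\E U_j)+\sum_j(V_j-\E V_j).
\]
The first term is controlled by \eqref{eq:blocktail}. The second has expected norm at most $12m\alpha H\le Ch$, by Lemma~\ref{lem:dp} and \eqref{eq:small}.

For the third, fix $y\in[y_0,\omega\lambda]$ and let $V_j'=V_j\one\{\|W_j\|_p\le y,\ \|W_j\|_2\le H\}$. By \eqref{eq:blocktail} and \eqref{eq:hstail}, we have $V_j=V_j'$ for all $j$ outside an event of probability $C(y_0/y)^s$. The same two bounds give
\[
\sum_j\|\E(V_j-V_j')\|\le\sum_j\E\big[\|W_j\|_p\one\{\|W_j\|_p>y_0\}\big]+y_0\sum_j\Pr(\|W_j\|_2>H)\le Cy_0.
\]
Now apply Lemma~\ref{lem:ros} to the $(\alpha,2H)$-sequence $V_j'-\E V_j'$. Its first term is at most $Cm\alpha\zeta^2r\le C/\zeta$. By \eqref{eq:Vvar}, its second term is at most $Cr(\lambda\zeta^{-2}/y)^p\le Cn\zeta^{-p}\le C/\zeta$. For its third term, note that $V_j'\ne0$ implies $R<\|W_j\|_p\le y$. Integrating \eqref{eq:blocktail} gives $\sum_j\E\|V_j'\|_p^p\le Cy_0^sy^{p-s}$. Altogether,
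\begin{equation}\label{eq:SD}
\Pr(\|S-D\|>Cy)\le C(y_0/y)^s\qquad\text{for }y_0\le y\le\omega\lambda.
\end{equation}

(Step 4: $\Ga(S)$ is close to $\Ga(D)$) We can also write
\[
S-D=S_J+\sum_j(V_j-\E_{j-1}V_j)+\sum_j\E_{j-1}W_j.
\]
Bound the first term by Lemma~\ref{lem:mom}, the second by orthogonality and \eqref{eq:Vvar}, and the third by Lemma~\ref{lem:dp}. With \eqref{eq:small}, this gives
\[
[S-D]_2\le C\sqrt{n/m}+C\zeta^{-2}\sqrt n+Cm\alpha^{1/2-1/\nu}\sqrt{n/m}\le C\sqrt n/\zeta.
\]
By Lemma~\ref{lem:gauss}, $\E\|\Ga(S)-\Ga(D)\|\le Ch$.

(Step 5: coupling) Apply Proposition~\ref{prop:comp} with $\sigma^2=C\lambda^2/m$ and an even $P\in[\zeta^2,\zeta^2+2]$. Its hypotheses hold for large $n$. Using $\mathcal E_1$ and \eqref{eq:small}, we get
\[
|\E f(D)-\E f(\Ga(D))|\le C\zeta^8R+Ch\,\zeta^6m^3\alpha r^2\le Ch.
\]
Every $1$-Lipschitz function is within $h$ of an admissible $\varphi$, namely its convolution with $\mathcal N(0,h^2)$. By Kantorovich--Rubinstein duality, $F(D)$ and $F(\Ga(D))$ are at Wasserstein distance at most $Ch$.

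We have $[D]_2^2\le\sum_j[W_j]_2^2\le Cn$. So Lemma~\ref{lem:gauss} and \eqref{eq:smooth} give $\E F(\Ga(D))\le C\lambda$, and hence also $\E F(D)\le C\lambda$. For $A=D$ and for $A=\Ga(D)$, \eqref{eq:smooth} now yields
\[
0\le\E\big(F(A)-\|A\|\big)\le h+\frac{2\log n}P\,\E F(A)+\frac{\E\|A\|_2}n\le Ch.
\]
Thus $\|D\|$ and $\|\Ga(D)\|$ can be coupled at expected distance $Ch$. Glue this coupling to the joint laws of $(\|S\|,\|D\|)$ and $(\|\Ga(D)\|,\|\Ga(S)\|)$. The result does not depend on $y$, and it satisfies \eqref{eq:goal} by \eqref{eq:SD} and Step~4.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Lemma~\ref{lem:mom} gives $[\widehat M-\Theta]_2\le C/\sqrt n$. Combine Theorem~\ref{thm:gauss} with Lemma~\ref{lem:gauss}, each at confidence level $\delta/2$. Integrating over $\delta$ gives the bound in expectation.
\end{proof}

\subsection{Trimmed Mean (Theorem~\ref{thm:trim})}

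\begin{proof}[Proof of Theorem~\ref{thm:trim}]
By scaling, let $\varsigma=1$. Constants may now depend on $\varepsilon$, and $n$ is large. Choose $\mu$ so small that
\begin{equation}\label{eq:mu}
m^2\le n^{\varepsilon/2},\qquad m^{3+2a}\le n^{\varepsilon(a-1)/2},
\end{equation}
and put $\eta=\mu^2(\nu-2)/6$. There are $N+1\le1/\mu$ levels, so we may let constants grow from one level to the next. We have $\omega^{N+1}\le m^{(\nu-2)/6}$, and therefore
\begin{equation}\label{eq:levels}
r\le\lambda m^{-1/6}\le\lambda m^{-(\nu-2)/6}\le R_i\le\lambda/\omega,\qquad\lambda/m^2<k_N\le\lambda/m.
\end{equation}

(Step 1: the induction) For a block $I$, let $E_I$ be the event that it passes its test. Define centered matrices $W_I$ and $U_I$ recursively by
\[
W_{\{t\}}=M_t-\Theta,\qquad U_I=W_I\one_{E_I}-\E[W_I\one_{E_I}],\qquad W_I=\sum_JU_J.
\]
In the last formula, $J$ runs over the $m$ blocks of the previous level inside $I$. Both $W_I$ and $U_I$ are functions of $(M_t)_{t\in I}$. Let $S_I^-$ be the sum of $M_t-\Theta$ over the indices of $I$ that remain just before its test, and let $S_I^+=S_I^-\one_{E_I}$. We claim that every block of level $i$ and length $k=k_i$ satisfies:
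\begin{enumerate}
\item[(a)] $[W_I]_\nu+[U_I]_\nu\le C\sqrt k$ and $[W_I]_q+[U_I]_q\le Ck$;
\item[(b)] $\|S_I^--W_I\|\le Ck\sqrt{r/n}$ and $\|U_I\|\le4R_i$;
\item[(c)] $\Pr(E_I^c)\le C\min\{kr/n,\,1/m\}$;
\item[(d)] $\|S_I^+-U_I\|\le Ck\sqrt{r/n}$.
\end{enumerate}

Claim (a) follows by induction from Lemma~\ref{lem:mom} and the triangle inequality. The first part of (b) is trivial at level $0$, and otherwise follows from (d) at the previous level. Since $\|\Theta\|\le\kappa$, the matrix tested at $I$ differs from $W_I$ by at most $Ck\le R_i/2$ in norm. This gives the second part of (b), and also
\[
E_I^c\subset\{\|W_I\|>R_i/2\}.
\]
Given (c), claim (d) follows from (b) and
\[
\|\E[W_I\one_{E_I}]\|=\|\E[W_I\one_{E_I^c}]\|\le[W_I]_2\,\Pr(E_I^c)^{1/2}\le Ck\sqrt{r/n}.
\]

(Step 2: proof of (c)) Suppose first that $kr/n\le1/m$. By Markov's inequality, (a), \eqref{eq:weak} and \eqref{eq:levels},
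\[
\Pr(E_I^c)\le C\Big(\frac{r\sqrt k}{R_i}\Big)^\nu\le C\Big(\frac{kr}n\Big)^{\nu/2}m^{(\nu-2)/2}\le C\frac{kr}n.
\]

Suppose now that $kr/n>1/m$. Then $k':=k/m>n^\varepsilon/m^2\ge n^{\varepsilon/2}$, so $i\ge1$. Put $H=mr\sqrt{k'}$ and $U_J'=U_J\one\{\|U_J\|_2\le H\}$. By (a), $\Pr(U_J\ne U_J')\le C/m^2$. With (b), this gives $\sum_J\|\E U_J'\|\le CR_{i-1}/m\le R_i/4$. Hence
\[
\Pr(E_I^c)\le\frac Cm+\Pr\Big(\Big\|\sum_J(U_J'-\E U_J')\Big\|>R_i/4\Big).
\]
The odd terms of this sum form a $(\Gamma k'^{-a},2H)$-sequence, and so do the even ones. Apply Lemma~\ref{lem:ros} to each with $y=R_i/8$. We have $H/y\le8m\sqrt{k'}$ and $rk/y^2\le Cm^{-2/3}$ by \eqref{eq:levels}. We also have $\|U_J'-\E U_J'\|_p^p\le(8R_{i-1})^{p-2}(2H)^2$. So the last probability is at most
\[
C\big(m^3k'^{\,1-a}+nm^{-p/3}+m^3n\,\omega^{2-p}\big),
\]
with $C$ depending also on $p$. The first term is at most $C/m$ by \eqref{eq:mu}. So are the other two, if $p$ is a large enough constant. This proves (c).

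(Step 3: the top level) Now let $I$ run over the $n'=\lfloor n/k_N\rfloor$ blocks of level $N$. Put $H=r\sqrt n$, $U_I'=U_I\one\{\|U_I\|_2\le H\}$ and $\alpha=\Gamma k_N^{-a}$. Then $\Pr(U_I\ne U_I')\le Ck_N/n$, so
\[
\sum_I\|\E U_I'\|\le\sum_I\E\|U_I-U_I'\|\le CR_N\le C\lambda.
\]
By \eqref{eq:levels}, \eqref{eq:mu} and $\lambda\ge\sqrt n$,
\begin{equation}\label{eq:top}
n'\alpha H^2\le\Gamma\lambda^4k_N^{-1-a}\le\Gamma\lambda^{3-a}m^{2+2a}\le\Gamma\lambda^2/m.
\end{equation}

Consider either the odd or the even blocks. Their matrices $U_j'$ form an $(\alpha,H)$-sequence. By Lemma~\ref{lem:dp}, \eqref{eq:top} and $H\ge\lambda$,
\[
\sum_j\E\|\E_{j-1}U_j'-\E U_j'\|\le12n'\alpha H\le C\lambda.
\]
It remains to bound $D=\sum_j(U_j'-\E_{j-1}U_j')$. Apply Proposition~\ref{prop:comp} with
\[
\varphi(x)=x,\qquad h=\lambda,\qquad R=4\lambda/\omega,\qquad\sigma^2=Crk_N,\qquad P=4\lceil\log_2n\rceil,\qquad L=m.
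\]
Its hypotheses hold for large $n$, and $n'\sigma^2\le C\lambda^2$. Using $\mathcal E_2$ and \eqref{eq:top}, we obtain
\[
\E\|D\|\le\E F(D)\le\E F(\Ga(D))+C\lambda\Big(\frac{P^3}\omega+\frac{P^2}m+1+\frac P{\log m}\Big).
\]
The bracket is bounded. By (a), $[D]_2\le C\sqrt n$, so Lemma~\ref{lem:gauss} and \eqref{eq:smooth} give $\E F(\Ga(D))\le C\lambda$. Hence $\E\|\sum_IU_I\|\le C\lambda$, and (d) yields
\begin{equation}\label{eq:SK}
\E\|S_{\mathcal K}\|\le C\lambda.
\end{equation}

(Step 4: the denominator) Let $Z_I\in[0,k_N]$ be the number of discarded indices in a top-level block $I$. By (c), $\E\sum_IZ_I\le Cn/m$. Since $a>1$, Lemma~\ref{lem:dp} gives $\operatorname{Var}(\sum_IZ_I)\le Cn'k_N^2$. At most $k_N\le n/m$ indices lie outside all blocks. By Chebyshev's inequality,
\[
\Pr(|\mathcal K|<n/2)\le Ck_N/n\le C\sqrt{r/n}.
\]
On this event, $\|\widetilde M-\Theta\|=\|\Theta\|\le\kappa$. On its complement, $\|\widetilde M-\Theta\|\le2\|S_{\mathcal K}\|/n$. The theorem follows from \eqref{eq:SK}.
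\end{proof}

\subsection{Lower Bounds (Theorem~\ref{thm:lower})}\label{sec:lowerproof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(Step 1: the terms $\sqrt{d/n}$) These are classical, since independent Gaussian sequences with $I\preceq\Sigma\preceq2I$ belong to $\mathcal P_d$. For $\Sigma=I$, \citet{KL} give $\E\|\widehat M-I\|\ge c\sqrt{d/n}$. For an arbitrary estimator, take $\Sigma=I+\theta vv^\top$ with $\theta=c\sqrt{d/n}$. Each of these samples is at Kullback--Leibler divergence at most $n\theta^2/4$ from the one with $\Sigma=I$. For large $d$, apply Fano's inequality to exponentially many unit vectors $v$ with pairwise inner products in $[-1/2,1/2]$. For bounded $d$, compare a single such $\Sigma$ with $I$.

(Step 2: a process with bursts) Put
\[
k=\lceil n^{1/(1+a)}\rceil,\qquad\rho=k^{a/q},\qquad\vartheta=k^{-1-a}/8.
\]
Then $k\le n$, $k\rho\ge n^{1/s}$ and $c\le n\vartheta\le1/8$. Mark each integer independently with probability $\vartheta$. Let $(\xi_t)$ be independent and uniform on $\{-1,1\}^d$, and independent of the marks. If $(t-k,t]$ contains no mark, set $Y_t=\xi_t$. Otherwise set $Y_t=\sqrt\rho\,\xi_u$, where $u$ is the latest mark in that window. This sequence is centered and stationary.

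A window contains a mark with probability $\pi\in[k^{-a}/16,\,k^{-a}/8]$. Thus $\Sigma=(1+\pi(\rho-1))I$ and $\pi\rho^q\le1/8$. Khintchine's inequality gives \eqref{eq:equiv} with $\kappa=4q$. The mixing coefficient vanishes at lags $\ell\ge k$. Outside an event of probability $\pi$, the future $(Y_i)_{i>t}$ equals a sequence that is independent of $(Y_i)_{i\le t}$. So at lags $\ell<k$ the coefficient is at most $2\pi\le\ell^{-a}$. The process therefore belongs to $\mathcal P_d$.

(Step 3: the empirical mean) With probability at least $c$, the interval $(1-k,n]$ contains exactly one mark $u$, and $1\le u\le\lceil n/2\rceil$. Then $Y_t=\sqrt\rho\,\xi_u$ for at least $k/2$ indices $t\le n$. Put $v=\xi_u/\sqrt d$, and condition on the marks and on $\xi_u$. If $\rho d\ge2$, the conditional mean of $n\langle v,(\widehat M-\Sigma)v\rangle$ is at least
\[
\frac k2(\rho d-1)-n\pi\rho\ge\frac{k\rho d}4-\frac{k\rho}8\ge\frac{dn^{1/s}}8.
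\]
If $\rho d<2$, then $n$ and $d$ are bounded, and Step~1 suffices.

(Step 4: arbitrary estimators) The sequence $(\xi_t)$ also belongs to $\mathcal P_d$. The laws of $(Y_1,\ldots,Y_n)$ and $(\xi_1,\ldots,\xi_n)$ are at total variation distance at most $2n\vartheta\le1/4$. If $\rho\ge2$, their covariances differ in norm by $\pi(\rho-1)\ge cn^{1/s-1}$, and Le Cam's two-point bound applies. If $\rho<2$, then $n$ is bounded, and Step~1 again suffices.
\end{proof}

\subsection{Infinite-Dimensional Case (Theorem~\ref{thm:op})}

\begin{proof}[Proof of Theorem~\ref{thm:op}]
Finite dimension was used only in the proofs of Lemma~\ref{lem:gauss}, Lemma~\ref{lem:ros} and Proposition~\ref{prop:comp}. Let $\Pi_k$ be the projection onto the first $k$ vectors of an orthonormal basis. Replace each operator $U$ in those statements by $\Pi_kU\Pi_k$, replace $\Sigma$ by $\Pi_k\Sigma\Pi_k$, and keep the filtration. This does not increase any Schatten norm, any weak moment, or $\|\E U^2\|$. The three results therefore hold for the compressions, with bounds that do not depend on $k$.

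As $k\to\infty$, the operator and Schatten norms of a compression increase to those of the operator. The compressions also converge in mean square for the Hilbert--Schmidt norm, in which $f$ is Lipschitz. So the three results hold for operators. All other steps apply as written.
\end{proof}

\section{Conclusion}\label{sec:concl}

The moment and mixing condition of the scalar central limit theorem is enough for dimension-free operator norm bounds without logarithmic loss. The empirical mean has the Gaussian rate up to effective rank $n^{1-2/s}$, and in the worst case no further. Multiscale trimming extends the Gaussian rate to effective rank $n^{1-\varepsilon}$.

Three questions remain. We have not determined the minimax rate for $r=n^{1-o(1)}$; our constants grow with the number of trimming levels. We have not treated the boundary case $s=2$. Finally, the trimmed mean needs upper bounds on $\|\Sigma\|$ and $\Tr(\Sigma)$ and lower bounds on $a$ and $q$, and it would be useful to choose its parameters from the data.

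\appendix
\section{Proofs for Applications}

\begin{proof}[Proof of Proposition~\ref{prop:lag}]
On the product space, consider the symmetric operators
\[
M_t=\begin{pmatrix}0&Y_tY_{t+j}^\top\\Y_{t+j}Y_t^\top&0\end{pmatrix}.
\]
For $u=(u_1,u_2)$ and $v=(v_1,v_2)$, H\"older's inequality and \eqref{eq:equiv} give
\[
\|\langle u,M_tv\rangle\|_{L^q}\le\kappa\big(|u_1|_\Sigma|v_2|_\Sigma+|u_2|_\Sigma|v_1|_\Sigma\big)\le\kappa|u|_{\Sigma\oplus\Sigma}|v|_{\Sigma\oplus\Sigma}.
\]
So Assumption~\ref{asm:mom} holds relative to $\Sigma\oplus\Sigma$, which has norm $\|\Sigma\|$ and effective rank $2r$. Assumption~\ref{asm:mix} holds with $\max\{\Gamma,1\}(2j+2)^a$ in place of $\Gamma$. Any linear combination of the $M_t$ and their mean has the same norm as its upper right block. Both claims now follow from Theorem~\ref{thm:op}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
We follow the argument of \citet{BLLT}, with the trimmed mean $\widetilde M$ of the operators $Y_tY_t^\top$ in place of the sample covariance. Put $v=(I-\Pi)\theta^*$. Since $v$ is orthogonal to every $Y_t$, we have $\widetilde Mv=0$. Hence
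\[
|v|_\Sigma^2=\langle v,(\Sigma-\widetilde M)v\rangle\le\|\theta^*\|^2\,\|\widetilde M-\Sigma\|.
\]
Take expectations and apply Theorems~\ref{thm:trim} and~\ref{thm:op}.
\end{proof}

\end{document}
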